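# A Doubly Exponential Lower Bound for Local Constraint Calculi for Gödel Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of derivations for $\mathbf{GW}$, the Gödel modal logic of witnessed Kripke models. Although $\mathbf{GW}$ is PSPACE-complete, the constraint calculus of Ferrari, Fiorentini, Giardini and Rodriguez needs derivations of size $2^{2^{\Theta(n)}}$ for valid formulas of size $n$, in the worst case. The lower bound holds for every *local* calculus: roughly, one that compares formulas with atomic terms, analyses one constraint at a time to a bounded depth, and closes branches by order inconsistency. Adding a cut on atomic terms reduces the size to $2^{O(n\log n)}$. We also determine the worst-case size of smallest countermodels: it is $2^{\Theta(n)}$, and $2^{\Theta(s\log s)}$ for formulas with $s$ distinct subformulas.

## 1 Introduction

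In Gödel modal logics, formulas and accessibility take values in $[0,1]$, and the modalities are interpreted by infima and suprema [4]. A model is *witnessed* if these bounds are attained. Since only the relative order of truth values matters, it is natural to reason with order constraints. A constraint calculus decomposes inequalities between labelled formulas and closes a branch when its inequalities become inconsistent. Calculi of this kind were given for crisp accessibility by Bílková, Frittella and Kozhemiachenko [1] and by Ferrari, Fiorentini and Rodriguez [7].

Ferrari, Fiorentini, Giardini and Rodriguez [6] introduced a terminating constraint calculus $\mathcal C_{\mathrm{GW}}$ for the logic $\mathbf{GW}$ of all witnessed models. They obtain countermodels with $O(n^n)$ worlds and note the exponential lower bound inherited from the classical logic $\mathbf K$. They also observe that their constraints act globally, so that a model cannot be explored one path at a time. Their PSPACE upper bound therefore comes from a separate algorithm. This leaves open what global constraints cost, and whether a better strategy or better decomposition rules would remove that cost. We know of no earlier lower bound on derivations in these calculi that goes beyond a single exponential.

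The closest earlier results concern satisfiability modulo theories. The *diamond* formulas of Strichman, Seshia and Bryant [10] describe a chain of inequalities with two alternatives at each link. Solvers that cannot introduce new atoms need exponentially many conflicts to refute them [2]. Hadarean, Horn and King [8] turned this argument into a general counting method. We borrow both the diamonds and the idea of counting conflicts. That analytic cuts can shorten tableaux is known from D'Agostino and Mondadori [5]. Fixing a complete order before generating successors is a technique from description logics [3, 9].

We thread a chain of diamonds through exponentially many worlds, using a formula of linear size. The main work is to show that rules which invent new terms and comparisons cannot shorten the chain, as long as they are local. We obtain the following results, where $n$ is the size of the formula.

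- Every local calculus, in the sense of Section 3, needs derivations of size $2^{2^{\Omega(n)}}$ for some valid formulas (Proposition 6). These formulas use only $\land,\to,\Box$ and have polynomial Hilbert proofs.
- For $\mathcal C_{\mathrm{GW}}$ the worst case is $2^{2^{\Theta(n)}}$, and it is $2^{\Theta(n^{d+1})}$ at each fixed modal depth $d\ge1$ (Proposition 7).
- With one nonlocal rule, a cut on atomic terms, size $2^{O(n\log n)}$ suffices and each branch follows a single path of worlds (Proposition 8).
- Smallest countermodels have $2^{\Theta(n)}$ worlds and truth values in the worst case. In terms of the number $s$ of distinct subformulas the bound is $2^{\Theta(s\log s)}$, whereas filtration gives $2^s$ worlds in $\mathbf K$ (Proposition 10).

## 2 Basic Definitions

Formulas are built from variables and $\bot$ by $\land,\lor,\to,\Box,\Diamond$. On $[0,1]$, the operations $\land$ and $\lor$ are minimum and maximum, and $x\to y$ is $1$ if $x\le y$ and $y$ otherwise. A *model* $\langle W,R,e\rangle$ has a map $R:W^2\to[0,1]$ and an evaluation $e$ with values in $[0,1]$. The evaluation gives $\bot$ the value $0$, respects the three operations, and satisfies

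$$e(w,\Box\alpha)=\inf_{w'}\bigl(R(w,w')\to e(w',\alpha)\bigr),\qquad e(w,\Diamond\alpha)=\sup_{w'}\bigl(R(w,w')\land e(w',\alpha)\bigr).$$

The model is *witnessed* if all these infima and suprema are attained; finite models are witnessed. The logic $\mathbf{GW}$ consists of the formulas with value $1$ everywhere in all witnessed models. A *countermodel* for $\varphi$ is a witnessed model in which $\varphi$ takes a value below $1$.

As in [6], the *size* $|\varphi|$ counts $1$ for each occurrence of a binary connective and $2$ for each occurrence of a modal operator. The *level* of an occurrence is the number of modal operators in whose scope it lies.

We recall $\mathcal C_{\mathrm{GW}}$. Its *atomic terms* are $0$, $1$, $w:p$, $w:\bot$ and $R(w,w')$, where $w,w'$ are labels. Its other terms have the form $w:\alpha$, $R(w,w')\land w':\alpha$ or $R(w,w')\to w':\alpha$. A *constraint* compares a term, on the left, with an atomic term $t$, on the right. It is *atomic* if both sides are. The *label* of a non-atomic constraint is the label of the formula on its left. We let $\lhd$ range over $<,\le$ and $\rhd$ over $>,\ge$.

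The rules act on multisets of constraints. Read from conclusion to premises, a rule of Figure 1 replaces its *main constraint* by one of the alternatives on the right.

$$
\begin{array}{lcl}
\alpha\land\beta\rhd t&\Longrightarrow&\alpha\rhd t,\ \beta\rhd t\\
\alpha\land\beta\lhd t&\Longrightarrow&\alpha\lhd t\ \mid\ \beta\lhd t\\
\alpha\lor\beta\lhd t&\Longrightarrow&\alpha\lhd t,\ \beta\lhd t\\
\alpha\lor\beta\rhd t&\Longrightarrow&\alpha\rhd t\ \mid\ \beta\rhd t\\
\alpha\to\beta<t&\Longrightarrow&\alpha>z,\ \beta\le z,\ z<t\\
\alpha\to\beta\le t&\Longrightarrow&t\ge1\ \mid\ \alpha>z,\ \beta\le z,\ z\le t\\
\alpha\to\beta\rhd t&\Longrightarrow&\alpha\le z,\ \beta\ge z,\ 1\rhd t\ \mid\ \beta\rhd t\\[1ex]
\rho\land u\rhd t&\Longrightarrow&\rho\rhd t,\ u\rhd t\\
\rho\land u\lhd t&\Longrightarrow&\rho\lhd t\ \mid\ u\lhd t\\
\rho\to u<t&\Longrightarrow&u<\rho,\ u<t\\
\rho\to u\le t&\Longrightarrow&t\ge1\ \mid\ u<\rho,\ u\le t\\
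\rho\to u\rhd t&\Longrightarrow&u\ge\rho,\ 1\rhd t\ \mid\ u\rhd t
\end{array}
$$

*Figure 1. In the first group, $\alpha,\beta,z$ carry a common label and $z$ is a new variable. If $\beta$ is atomic, it is used in place of $z$ and its comparison with itself is dropped. In the second group, $\rho=R(w,w')$ and $u=w':\alpha$.*

Constraints $w:\Box\alpha\lhd t$ and $w:\Diamond\alpha\rhd t$ are *existential*. Constraints $w:\Box\alpha\rhd t$ and $w:\Diamond\alpha\lhd t$ are *universal*. The *instance* of such a constraint at $w'$ is obtained by replacing $w:\Box\alpha$ with $R(w,w')\to w':\alpha$, or $w:\Diamond\alpha$ with $R(w,w')\land w':\alpha$. A *modal rule* replaces an existential constraint with label $w$ by its instance at a new label $w'$, called a *child* of $w$. It also adds the instances at $w'$ of all universal constraints with label $w$.

The set $\mathrm{At}^+(\Gamma)$ consists of the atomic constraints of $\Gamma$, together with $1>t$ for each $w:\Box\alpha>t$ in $\Gamma$ and $0<t$ for each $w:\Diamond\alpha<t$ in $\Gamma$. A *solution* maps atomic terms to $[0,1]$, fixes $0$ and $1$, sends $w:\bot$ to $0$, and makes these constraints true. The rule Ax closes $\Gamma$ if $\mathrm{At}^+(\Gamma)$ has no solution.

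A *derivation of $\varphi$* is a finite tree of rule applications with root $w_0:\varphi<1$ and all leaves closed. Its *size* is its number of leaves. It is proved in [6] that $\varphi$ has a derivation iff $\varphi\in\mathbf{GW}$. The *crisp variant* of the calculus requires solutions to give each $R(w,w')$ a value in $\{0,1\}$.

**Lemma 1.** *Let $\varphi$ have size $n$ and modal depth at most $d$, where $d\ge1$. Consider a branch of a tree of $\mathcal C_{\mathrm{GW}}$ with root $w_0:\varphi<1$.*

*(i) If $P$ is a set of labels of pairwise different depths, at most $2n$ rule applications on the branch have a main constraint with label in $P$.*

*(ii) The branch has at most $\min\{2^n,(1+n/d)^d\}$ labels.*

*Proof.* Let $n_j$ and $m_j$ count the binary and the modal operators at level $j$, so that $n=\sum_j(n_j+2m_j)$. All constraints arising from one subformula occurrence point in the same direction, which its polarity determines.

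We claim that, for each label $w$, each compound occurrence $\alpha$ gives rise to at most two constraints with left side $w:\alpha$. This holds at the root and is preserved by the first group of rules. At a child, an existential occurrence has at most one instance, which yields at most two constraints for its body. A universal occurrence has at most two instances, each yielding at most one. This proves the claim.

Each application consumes its main constraint. Hence a label of depth $j$ accounts for at most $2(n_j+m_j)+2m_{j-1}$ applications, where $m_{-1}=0$. Summing over $j$ gives (i). Such a label has at most $2m_j$ children, so there are at most $\prod_{j<d}(1+2m_j)$ labels. This gives (ii). ∎

## 3 Local Calculi

We now define a class of inferences that includes the rules above and leaves room to redesign them. All accessibility degrees will be read as $1$. This admits more inferences and closes more leaves, so it strengthens the lower bound.

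Fix a formula $\varphi$. An *address* is a finite sequence of modal subformulas of $\varphi$. The empty address $\varepsilon$ names the root, and $w\mu$ names the successor of $w$ that witnesses $\mu$.

In this section and the next, a *term* is $0$, $1$, a *parameter*, or $w:\alpha$ with $w$ an address and $\alpha$ a subformula of $\varphi$. We identify $w:\bot$ with $0$. Constants, parameters and labelled variables are *atomic*, and other terms are *compound*. A *constraint* is a strict or weak inequality between any two terms.

The *components* of $w:\alpha\star\beta$, for a binary connective $\star$, are $w:\alpha$ and $w:\beta$. The components of $w:\Box\alpha$ and $w:\Diamond\alpha$ are the terms $w\mu:\alpha$, for all modal subformulas $\mu$ of $\varphi$. A term is *below* $u$ if it is reached from $u$ by taking components zero or more times. For a constraint $\chi$, the set $B_r(\chi)$ consists of $0$, $1$ and the terms reached from either side of $\chi$ in at most $r$ steps.

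An *assignment* maps terms to $[0,1]$ and fixes $0$ and $1$. It is *coherent at* a compound term if the appropriate condition holds:

- $v(w:\alpha\star\beta)=v(w:\alpha)\star v(w:\beta)$;
- $v(w:\mu)=v(w\mu:\alpha)=\min_\nu v(w\nu:\alpha)$, if $\mu=\Box\alpha$;
- $v(w:\mu)=v(w\mu:\alpha)=\max_\nu v(w\nu:\alpha)$, if $\mu=\Diamond\alpha$.

An assignment on a set $B$ is *coherent* if it is coherent at each compound term of $B$ whose components all lie in $B$.

An inference with conclusion $\Gamma$ and premises $\Gamma\cup\Delta_1,\dots,\Gamma\cup\Delta_m$, all finite, is *$r$-local* if there is a main constraint $\chi\in\Gamma$ such that:

- **(L1)** Every term of each $\Delta_i$ belongs to $B_r(\chi)$ or is a parameter not occurring in $\Gamma$.
- **(L2)** If both sides of a constraint in $\Delta_i$ are compound, then one lies below each side of $\chi$, or one lies below each component of an implication in $B_r(\chi)$.
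- **(L3)** Every coherent assignment on $B_r(\chi)$ that satisfies $\chi$ extends to the new parameters so as to satisfy some $\Delta_i$.

Thus a local inference may have any number of premises, introduce any number of parameters, and make redundant case distinctions. Condition (L2) is vacuous when one side of every constraint is atomic, as in $\mathcal C_{\mathrm{GW}}$. It also admits rules in the style of [1], which compare the antecedent of an implication directly with its consequent.

Call $0\le u$, $u\le1$ and $0<1$ *trivial* constraints. A *conflict* in $\Gamma$ is a directed cycle of inequalities through distinct terms, each inequality trivial or in $\Gamma$, and at least one strict. A finite set is satisfied by some assignment, coherent or not, iff it has no conflict. Indeed, if there is no conflict, it suffices to order the strongly connected components of the inequality graph linearly.

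An *$r$-local derivation of $\varphi$* is a finite tree of $r$-local inferences with root $\{\varepsilon:\varphi<1\}$ and a conflict in every leaf. A calculus is *local* if, for some fixed $r\ge1$, each of its derivations translates into an $r$-local derivation of the same formula with no more leaves.

**Lemma 2.** *The calculus $\mathcal C_{\mathrm{GW}}$ and its crisp variant are local, with $r=1$.*

*Proof.* Rename new labels and variables so that none is reused or occurs in the root. Give $w_0$ the address $\varepsilon$. If a label has address $w$, give a child created for the modal formula $\mu$ the address $w\mu$. Replace labels by addresses and labelled new variables by distinct parameters. Replace $R(w,w')$ by $1$, and $R(w,w')\star w':\alpha$ by $w':\alpha$. Retain all main constraints.

The first group of rules in Figure 1 becomes a group of $1$-local inferences, and the second a group of $0$-local inferences. A modal rule becomes a sequence of $1$-local inferences with one premise, one for each instance it adds. The extra constraints of $\mathrm{At}^+(\Gamma)$ can be added in the same way.

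An assignment satisfying the image of $\mathrm{At}^+(\Gamma)$ would pull back to a solution in which every $R(w,w')$ has value $1$. So this image has a conflict whenever Ax applies, in either variant. ∎

## 4 The Lower Bound

Fix $k\ge2$ and $d,r\ge1$. We use variables $c$, $a_0,\dots,a_k$, and $p_i,q_i,f_i,y_i^0,y_i^1$ for $1\le i\le k$. Write $a=a_0$ and $b=a_k$. The *clauses* are the formula $g=(a\to b)\to c$ and the members of the following sets:

$$
\begin{aligned}
\mathsf{Down}&=\{a\to\Box p_1,\ \ \Box q_k\to b\}\cup\{\Box q_i\to\Box p_{i+1}\mid 1\le i<k\},\\
\mathsf{Up}&=\{p_i\to(f_i\to a),\ \ (f_i\to b)\to q_i\mid 1\le i\le k\},\\
\mathsf{Leaf}&=\{a_{i-1}\to y_i^0,\ \ a_{i-1}\to y_i^1,\ \ (y_i^0\land y_i^1)\to a_i\mid 1\le i\le k\}.
\end{aligned}
$$

Put $\Sigma_0=\{g\}\cup\mathsf{Down}$, $\Sigma_j=\mathsf{Up}\cup\mathsf{Down}$ for $0<j<d$, and $\Sigma_d=\mathsf{Up}\cup\mathsf{Leaf}$. The *padded clause* $\hat\gamma$ is obtained from $\gamma$ by applying $r-1$ times the operation $\alpha\mapsto(c\to c)\to\alpha$. Define

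$$\psi_d=\bigwedge_{\gamma\in\Sigma_d}\hat\gamma,\qquad \psi_j=\Bigl(\bigwedge_{\gamma\in\Sigma_j}\hat\gamma\Bigr)\land\Box\psi_{j+1}\quad(j<d),\qquad \varphi_{k,d,r}=\psi_0\to c .$$

The formula $\varphi=\varphi_{k,d,r}$ has modal depth $d$ and size $O(rkd)$. Informally, each $\psi_j$ forces $a\le b$. At depth $d$ the reason is a chain of $k$ diamonds. At smaller depths it is a chain passing through $k$ successors in turn. The chain at the root therefore contains $k^{d+1}$ diamonds.

**Lemma 3.** *The formula $\varphi$ has a Hilbert proof of size polynomial in $|\varphi|$ using intuitionistic logic, necessitation and the axiom $\Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta)$. In particular, $\varphi\in\mathbf{GW}$.*

*Proof.* Each $\hat\gamma$ is equivalent to $\gamma$. We derive $\psi_j\to(a\to b)$ by downward induction on $j$. For $j=d$, the clauses in $\mathsf{Leaf}$ give $a_{i-1}\to a_i$ for all $i$.

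For $j<d$, the induction hypothesis and $\mathsf{Up}$ give $\psi_{j+1}\to(p_i\to q_i)$. Necessitation and the axiom yield $\Box\psi_{j+1}\to(\Box p_i\to\Box q_i)$. The clauses in $\mathsf{Down}$ chain these implications into $a\to b$.

Finally, $g$ gives $\psi_0\to c$. Each level adds polynomially many symbols to the proof, and all principles used are sound in every model. ∎

A *node* is a word over $\{1,\dots,k\}$ of length at most $d$. Let $x$ be any function from the words of length $d+1$ to $\{0,1\}$; it chooses a side of each diamond. We shall find in every $r$-local derivation a leaf whose conflicts determine $x$.

Define a model on the nodes, with $R(o,oi)=1$ and all other degrees $0$. Its evaluation $e_x$ is as follows.

- Everywhere, $c=3/4$ and $a_0=\dots=a_k=1/2$.
- At a node ending in $i$, we set $p_i=q_i=1/2$ and $f_i=1$. At other nodes, $p_i=q_i=1$ and $f_i=0$.
- At a node $o$ of length $d$, we set $y_i^{x(oi)}=1/2$. All remaining values of the variables $y_i^0,y_i^1$ are $1$.

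Then $\Box p_i$ and $\Box q_i$ have value $1/2$ at every node of length less than $d$. Every clause of $\Sigma_j$ other than $g$ has value $1$ at the nodes of length $j$.

Map each address $w$ of length at most $d$ to a node $\bar w$, replacing the letters $\Box p_i$ and $\Box q_i$ by $i$, and the letters $\Box\psi_j$ by $1$. By (L1), only labelled formulas below $\varepsilon:\varphi$ can occur in a derivation. On these we define two assignments, $v$ and $v'$.

If $\alpha$ does not contain $a\to b$, put $v(w:\alpha)=e_x(\bar w,\alpha)$. The formula $a\to b$ occurs only in $g$, at level $0$. Put $v(\varepsilon:a\to b)=1/4$, and compute the terms containing it by the Gödel operations. Then $v$ gives every clause and every $\psi_j$ the value $1$, and $v(\varepsilon:\varphi)=3/4$. It is coherent at every compound term except $\varepsilon:a\to b$.

Let $v'$ agree with $v$, except that $v'(\varepsilon:b)=1/4$. A term is *low* if its value lies in $(0,1/2]$. The two assignments have the same low terms and agree on all other terms.

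For a node $o$ of length $j$ and a clause $\gamma\in\Sigma_j$, the *cell* $X(o,\gamma)$ consists of the terms below some $w:\hat\gamma$ with $\bar w=o$. Cells are closed under components, and they may overlap. The *goal cell* is $X(\varepsilon,g)$. Put $v_X=v'$ if $X$ is the goal cell, and $v_X=v$ otherwise. Then $v_X$ is coherent at all compound terms of $X$.

The terms below $\varepsilon:\varphi$ that lie in no cell form the *trunk*. They are $\varepsilon:\varphi$, the labelled conjunctions that assemble the $\psi_j$, and the terms $w:\Box\psi_j$.

The next lemma says that, on a suitable branch, low terms are compared only within cells.

**Lemma 4.** *Every $r$-local derivation of $\varphi$ has a leaf $\Gamma_x$ with the following property. One can extend $v$ and $v'$ by common values for the parameters, and add each low parameter to exactly one cell, so that every constraint of $\Gamma_x$ has one of two types:*

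*(A) It compares a trunk term with an atomic term that is not low, and $v$ satisfies it.*

*(B) It is attached to a cell $X$, meaning that $v_X$ satisfies it and that each of its sides belongs to $X$ or is an atomic term that is not low.*

*Proof.* The root constraint has type (A). Suppose that the property holds for the conclusion of an inference with main constraint $\chi$. We choose a premise for which it still holds.

Suppose first that $\chi$ is attached to $X$. Every term of $B_r(\chi)$ belongs to $X$ or is atomic and not low. Hence $v_X$ is coherent on $B_r(\chi)$. By (L3), it extends to the new parameters so as to satisfy some $\Delta_i$. Use these values in both $v$ and $v'$, and add the new low parameters to $X$. All constraints of $\Delta_i$ are then attached to $X$.

Suppose next that $\chi$ has type (A). A component of a trunk term is a trunk term, the term $\varepsilon:c$, or a padded clause $w:\hat\gamma$. In at most $r-1$ further steps from $w:\hat\gamma$ we reach only $w:c$, $w:c\to c$, and $w:\gamma$ with some or none of its padding. So $B_r(\chi)$ has no low term. In particular it omits $\varepsilon:a\to b$, and $v$ is coherent on it.

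By (L3), $v$ extends so as to satisfy some $\Delta_i$. Let $\lambda>1/2$ be the least positive value of $v$ on $B_r(\chi)$. Move those values of new parameters that lie in $(0,\lambda)$ into $(1/2,\lambda)$, preserving their order. Then $\Delta_i$ is still satisfied and has no low term, so $v$ and $v'$ agree on it.

It remains to assign types to the constraints of $\Delta_i$. A constraint with an atomic side has type (A) if its other side is in the trunk. Otherwise we attach it to a cell containing its compound side, or to any cell if it has none.

Now consider a constraint with two compound sides. Since $\chi$ has an atomic side, (L2) places these below the two components of an implication. This implication is not $\varepsilon:\varphi$, whose second component is atomic. Every other implication lies in a cell, and we attach the constraint to that cell. ∎

**Lemma 5.** *Every conflict in $\Gamma_x$ has the following properties.*

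*(i) All its terms are low.*

*(ii) For every node $o$ of length $d$ and every $1\le i\le k$, it contains a term $w:y_i^{x(oi)}$ with $\bar w=o$.*

*Proof.* (i) Let $h:[0,1]\to[0,1]$ send $(0,1/2]$ to $1/2$ and fix all other points. Then $h$ is monotone and $h\circ v=h\circ v'$. Each step of the conflict is satisfied by $v$ or by $v'$. So $h\circ v$ never decreases around the cycle, and hence is constant on it. If this constant were not $1/2$, both $v$ and $v'$ would be constant on the cycle, and neither would satisfy its strict step.

(ii) By (i), no step is trivial or of type (A). Each step is therefore attached to a cell containing both its terms; fix such a cell for each step. Some step is attached to the goal cell, since otherwise $v$ would satisfy the cycle. Some step is attached to another cell, since otherwise $v'$ would.

Take a maximal run of consecutive steps attached to cells other than the goal cell. Its endpoints are distinct low terms, each shared by the goal cell and another cell. The only such terms are $\varepsilon:a$ and $\varepsilon:b$. Thus the run joins these two terms.

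We now arrange the cells on a line. List the $N=k^{d+1}$ words of length $d+1$ lexicographically, and give the $m$-th word the interval $[m-1,m]$. For any word $o$ of length at most $d+1$, let $[o^-,o^+]$ be the union of the intervals of its extensions. For a node $o$ we have

$$(o1)^-=o^-,\qquad (oi)^+=(o(i+1))^-\ \ (i<k),\qquad (ok)^+=o^+ .$$

Give each cell $X(o,\gamma)$ with $\gamma\ne g$ a *position*:

| Clause $\gamma$ | Position |
|---|---|
| $a\to\Box p_1$ or $p_i\to(f_i\to a)$ | $o^-$ |
| $\Box q_k\to b$ or $(f_i\to b)\to q_i$ | $o^+$ |
| $a_{i-1}\to y_i^0$ or $a_{i-1}\to y_i^1$ | $(oi)^-$ |
| $\Box q_i\to\Box p_{i+1}$ or $(y_i^0\land y_i^1)\to a_i$ | $(oi)^+$ |

A low parameter or a low compound term belongs to just one cell. So the run can change cells only at a low labelled variable. The variables $c$ and $f_i$ are never low. With $\bar w=o$, the remaining cases are these, where we ignore the goal cell.

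- All cells containing $w:a$ have position $o^-$, and all cells containing $w:b$ have position $o^+$.
- For $0<i<k$, all cells containing $w:a_i$ have position $(oi)^+$.
- The term $w:p_i$ is low only if $o$ ends in $i$. Its two cells, one at $o$ and one at the parent of $o$, then both have position $o^-$. Likewise, both cells of a low term $w:q_i$ have position $o^+$.
- The term $w:y_i^\ell$ is low only if $\ell=x(oi)$. Its two cells have positions $(oi)^-$ and $(oi)^+=(oi)^-+1$.

The cells at the two ends of the run have positions $0$ and $N$. Hence the run crosses every unit interval $[(oi)^-,(oi)^+]$ with $o$ of length $d$. It can do so only at a term $w:y_i^{x(oi)}$ with $\bar w=o$. ∎

As a consequence, we get the main result.

**Proposition 6 (Lower bound).** *Let $k\ge2$ and $d,r\ge1$. Every $r$-local derivation of the valid formula $\varphi_{k,d,r}$ has $2^{k^{d+1}}$ leaves, no two of which have a conflict in common. Every conflict in these leaves involves at least $k^d$ addresses.*

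*Proof.* Let $x\ne x'$, say $x(oi)\ne x'(oi)$. By Lemma 5(ii), every conflict in $\Gamma_x$ contains a term $w:y_i^{x(oi)}$ with $\bar w=o$. In the assignments defined from $x'$ this term has value $1$. By Lemma 5(i), it occurs in no conflict of $\Gamma_{x'}$. Since every leaf has a conflict, the leaves $\Gamma_x$ are pairwise distinct. There are $2^{k^{d+1}}$ choices of $x$. The bound on addresses follows from Lemma 5(ii). ∎

For fixed $r$ and $k=2$, the formulas have fourteen variables and size $O(d)$. So every local calculus needs size $2^{2^{\Omega(n)}}$. The proof counts conflicts that remain distinct under any renaming of parameters. Sharing subderivations or remembering earlier conflicts therefore does not reduce their number.

Let $S(n)$ be the least number such that every $\varphi\in\mathbf{GW}$ with $|\varphi|\le n$ has a $\mathcal C_{\mathrm{GW}}$-derivation of size at most $S(n)$. Define $S_d(n)$ in the same way for formulas of modal depth at most $d$.

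**Proposition 7.**

*(i) $S(n)=2^{2^{\Theta(n)}}$.*

*(ii) For every fixed $d\ge1$, $S_d(n)=2^{\Theta(n^{d+1})}$.*

*(iii) There are valid formulas of size at most $n$ for which every $\mathcal C_{\mathrm{GW}}$-derivation has a leaf containing $2^{\Omega(n)}$ labels.*

*The lower bounds also hold for the crisp variant.*

*Proof.* Apply Lemma 2 and Proposition 6 with $r=1$. For (i) and (iii), take $k=2$ and $d=\Theta(n)$. For (ii), take $k=\Theta(n)$. In (iii) we use that the translation of $\mathrm{At}^+(\Gamma)$ at a leaf already contains a conflict.

For the upper bounds, Lemma 1 allows at most $2n\min\{2^n,(1+n/d)^d\}$ rule applications on a branch before Ax. Each rule has at most two premises. ∎

In particular, backward search in $\mathcal C_{\mathrm{GW}}$ that stores its current multiset needs exponential space in the worst case, under every strategy.

## 5 The Calculus with Atomic Cut

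We return to the language of Section 2 and add the rule

$$\frac{t\le t',\ \Gamma\qquad\qquad t>t',\ \Gamma}{\Gamma}\ \ \mathrm{Cut},$$

where each of $t,t'$ is $0$, $1$ or an atomic term occurring in $\Gamma$. The rule is clearly sound. It escapes Section 3 because $t$ and $t'$ may come from unrelated constraints. Lemma 1 still bounds the applications of the other rules, since Cut adds only atomic constraints.

**Proposition 8.** *Every $\varphi\in\mathbf{GW}$ of size $n\ge2$ has a derivation in $\mathcal C_{\mathrm{GW}}+\mathrm{Cut}$ of height $O(n\log n)$, and hence of size $2^{O(n\log n)}$, in which no branch has two labels of the same depth.*

*Proof.* A *stage* consists of:

- a label $w$;
- a finite set $T\supseteq\{0,1\}$ of atomic terms not mentioning $w$, with the total preorder induced by some map $\sigma:T\to[0,1]$ fixing $0$ and $1$;
- a multiset $\Delta$ of constraints with label $w$ and right sides in $T$.

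The stage is *realizable* if there are a finite model, a world $\omega$ and a number $\rho\in[0,1]$ that satisfy $\Delta$. Here $w$ is read as $\omega$, the degree from the parent of $w$ to $w$ as $\rho$, and each $t\in T$ as $\sigma(t)$.

Realizability does not depend on the choice of $\sigma$. Two maps inducing the same preorder differ by an increasing bijection of $[0,1]$, and such a bijection commutes with the evaluation of formulas.

The initial stage has label $w_0$, $T=\{0,1\}$ and $\Delta=\{w_0:\varphi<1\}$. It is not realizable. Suppose that a branch has reached an unrealizable stage whose preorder is enforced by earlier cuts. We extend the branch in two steps.

**(Step 1)** Apply the rules of Figure 1 exhaustively to $\Delta$ and to the constraints obtained from it.

**(Step 2)** Let $T'$ extend $T$ by all atomic terms that now occur as sides of constraints. Insert the new terms into the preorder one at a time, by binary search. Two cuts decide whether one term is smaller than, equal to, or greater than another.

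Consider a resulting multiset $\Gamma$ to which Ax does not apply. Let $\sigma$ be a solution of $\mathrm{At}^+(\Gamma)$. It induces on $T'$ the preorder chosen by the cuts. For each existential constraint $\chi\in\Gamma$ with label $w$, the modal rule would introduce a new label and a multiset $\Delta_\chi$ of instances. Together with $T'$, these form a stage. We claim that one of these stages is not realizable.

Otherwise, realize them all with the same map $\sigma$, obtaining models $\mathfrak M_\chi$, worlds $\omega_\chi$ and numbers $\rho_\chi$. Take the disjoint union of the models and add a world $\omega$. Put $e(\omega,p)=\sigma(w:p)$ and $R(\omega,\omega_\chi)=\rho_\chi$, and let all other new degrees be $0$. Values inside each $\mathfrak M_\chi$ do not change.

Each existential constraint $\chi$ with label $w$ holds at $\omega$, because of $\omega_\chi$. Each universal constraint with label $w$ holds as well. Its instances at the worlds $\omega_\chi$ belong to $\Delta_\chi$, and its instances at worlds of degree $0$ hold because $\sigma$ solves $\mathrm{At}^+(\Gamma)$. The atomic constraints hold under $\sigma$.

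Every alternative in Figure 1 implies the main constraint of its rule. Undoing Step 1, we find that $\Delta$ holds at $\omega$, with the degree from the parent given by $\sigma$. This contradicts unrealizability and proves the claim.

Apply the modal rule to a constraint $\chi$ supplied by the claim, and continue from the new stage. Labels have depth at most the modal depth of $\varphi$, so every branch eventually closes. A branch has at most one label of each depth. By Lemma 1(i), it has at most $2n$ applications of rules other than Cut and Ax. These expose $O(n)$ atomic terms, and inserting each takes $O(\log n)$ cuts. ∎

A depth-first search can find such a derivation by trying the candidates for $\chi$ in turn. It stores a single branch and its choice points, so it decides $\mathbf{GW}$ in polynomial space.

## 6 The Size of Countermodels

The same chain, with strict inequalities in place of diamonds, forces many truth values. For $k\ge2$ and $d\ge1$, put

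$$\eta_d=\bigwedge\mathsf{Up}\land\bigl((b\to a)\to b\bigr),\qquad \eta_j=\Bigl(\bigwedge(\mathsf{Up}\cup\mathsf{Down})\Bigr)\land\Box\eta_{j+1}\quad(j<d),$$

and let $\theta_{k,d}=\eta_0\to b$. This formula has size $O(kd)$ but only $O(k+d)$ distinct subformulas.

**Lemma 9.** *The formula $\theta_{k,d}$ is not in $\mathbf{GW}$. In each of its countermodels, $b$ takes at least $k^d$ different values.*

*Proof.* Take the tree of nodes from Section 4, with $N=k^{d+1}$. At $o$, put $a=o^-/(2N)$ and $b=o^+/(2N)$. If $o$ ends in $i$, put $p_i=a$, $q_i=b$ and $f_i=1$. Otherwise put $p_i=q_i=1$ and $f_i=0$. Then $\eta_j$ has value $1$ at the nodes of length $j$, so $\theta_{k,d}$ has value $1/2$ at the root.

For the lower bound we repeatedly use the following fact about numbers in $[0,1]$:

$$(x\to y)>y\quad\text{implies}\quad x\le y<1.\tag{$*$}$$

Fix a witnessed model. We prove the following by downward induction on $j$: if $e(w,\eta_j)>e(w,b)$, then $e(w,a)<e(w,b)$, and $b$ takes at least $k^{d-j}$ values in the interval $(e(w,a),e(w,b)]$. The case $j=0$ gives the lemma.

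For $j=d$, $(*)$ gives $e(w,b\to a)<1$. Hence $e(w,a)<e(w,b)$.

Let $j<d$. Write $P_i=e(w,\Box p_i)$, $Q_i=e(w,\Box q_i)$ and $Q_0=e(w,a)$. By $(*)$, $Q_k\le e(w,b)<1$.

Suppose that $Q_i\le e(w,b)$ for some $i\ge1$, and let $w_i$ witness $\Box q_i$ at $w$. Since $Q_i<1$, we have $e(w_i,q_i)=Q_i<R(w,w_i)$. Therefore

$$e(w_i,\eta_{j+1})\ \ge\ \min\{R(w,w_i),\,e(w,\Box\eta_{j+1})\}\ >\ Q_i .$$

Apply $(*)$ to $(f_i\to b)\to q_i$ at $w_i$. It gives $e(w_i,b)<e(w_i,f_i)$ and $e(w_i,b)\le Q_i$. So the induction hypothesis applies at $w_i$, and $e(w_i,a)<e(w_i,b)$.

It follows that $e(w_i,f_i\to a)=e(w_i,a)<Q_i$. Applying $(*)$ to $p_i\to(f_i\to a)$ gives $e(w_i,p_i)\le e(w_i,a)$. This value is below $R(w,w_i)$, so

$$P_i\le e(w_i,a)<e(w_i,b)\le Q_i .$$

At $w$, the clause with consequent $\Box p_i$ has value above $e(w,b)$, and hence above $P_i$. By $(*)$, $Q_{i-1}\le P_i$.

We can thus repeat the argument for $i=k,\dots,1$. The $k$ intervals $(e(w_i,a),e(w_i,b)]$ are pairwise disjoint and lie in $(e(w,a),e(w,b)]$. Each contains at least $k^{d-j-1}$ values of $b$. ∎

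**Proposition 10.** *For formulas not in $\mathbf{GW}$, the number of worlds needed in a countermodel is, in the worst case:*

*(i) $2^{\Theta(n)}$ for formulas of size at most $n$;*

*(ii) $2^{\Theta(s\log s)}$ for formulas with at most $s$ distinct subformulas.*

*The same bounds hold for the number of truth values needed.*

*Proof.* The lower bounds follow from Lemma 9, with $k=2$ for (i) and $k=d$ for (ii).

For the upper bounds, we unravel a countermodel selectively from a refuting world. A node of depth $j$ receives one child for each distinct modal subformula occurring at level $j$. The child copies a witness for that subformula, with its accessibility degree and its values of the variables of the formula. All other degrees and values are $0$. By induction on subformulas, those at level $j$ keep their values at the nodes of depth $j$.

If $l_j$ distinct modal subformulas occur at level $j$, the tree has at most $\prod_j(1+l_j)\le\min\{2^n,(s+1)^s\}$ nodes. Each node contributes one accessibility degree and at most $\min\{s,n+1\}$ values of variables. ∎

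## 7 Conclusions and Future Work

The global constraints of $\mathcal C_{\mathrm{GW}}$ make its smallest derivations doubly exponential in the worst case. Neither a search strategy nor a different choice of local rules avoids this. An atomic cut does avoid it, and permits polynomial-space search within the calculus. For countermodels, the bound $O(n^n)$ of [6] improves to $2^{O(n)}$ when $n$ is the size of the formula. When distinct subformulas are counted instead, it is optimal up to a constant factor in the exponent.

We have not determined whether the factor $\log n$ in Proposition 8 is necessary. Our notion of locality also does not cover the propagation rules needed for reflexive or transitive frames, and it would be useful to extend the lower bound to those rules.
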